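# The Exact Density Threshold for Integrating the Michel-Penot Subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a separable Banach space, the Michel-Penot subdifferential determines a locally Lipschitzian function up to an additive constant. We find exactly how far separability, viewed as a bound on the density of the space, can be relaxed. Let $\kappa^*$ be the least number of sets, all null at a common summable rate, that cover the unit interval. Suppose that a Banach space has density less than $\kappa^*$, or has an equivalent Gâteaux differentiable norm. Then a locally Lipschitzian function on a connected open set is determined up to a constant by any one selection of its Michel-Penot subdifferential. It is recovered from the subdifferential by path integration, and these subdifferentials have a characterization that assumes no single-valuedness. In contrast, every Banach space containing $\ell^1(\kappa^*)$, for example $\ell^\infty$, carries a nonconstant Lipschitzian function with the same Michel-Penot subdifferential as its negative. Thus uniqueness holds in all spaces of density at most $\kappa$ if and only if $\kappa<\kappa^*$. For $\ell^1(\aleph_1)$ it is independent of ZFC.

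## Section 1. Introduction

A basic test of a subdifferential is whether it determines the function. The Clarke subdifferential fails this test already on the real line, and it fails for generic nonexpansive functions [7]. The smaller subdifferential of Michel and Penot [14] does better. Birge and Qi [4, Theorems 4.1 and 4.5] proved that in a separable Banach space it determines a locally Lipschitzian function up to an additive constant. They also characterized the operators that arise as such subdifferentials. Their method rests on almost everywhere Gâteaux differentiability. The available results leave the following gaps in nonseparable spaces.

- 1.1. There may be no points of differentiability. The subdifferential of the norm of $\ell^1(\aleph_1)$ is nowhere single-valued. Neither the proof of uniqueness nor the statement of the characterization in [4] carries over to this space.

- 1.2. Determination theorems in arbitrary Banach spaces, such as those of Borwein and Moors [6], Thibault and Zagrodny [16] and Lassonde [11], assume some form of essential smoothness, stability or semismoothness. They do not cover all Lipschitzian functions.

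- 1.3. In Asplund spaces and in spaces with a Gâteaux differentiable norm, the mean value estimate of Preiss [15] gives a point at which a nonconstant difference $f-g$ has a nonzero derivative. At that point the subdifferential of $f$ is a nontrivial translate of that of $g$. So in these spaces, uniqueness for *equal* subdifferentials follows from [15]. This argument does not apply when the two subdifferentials are only known to intersect, and it is not available in $\ell^1(\aleph_1)$ or $\ell^\infty$.

Our main result, Theorem 5.5, identifies the least density of a Banach space in which uniqueness fails. It is a covering number $\kappa^*$ of the real line, with $\aleph_1\le\kappa^*\le\mathfrak c$. Below this density we prove uniqueness from a single selection, an integration formula and a characterization. These theorems, and the sharpness of the bound, are proved in ZFC. Only the value of $\kappa^*$ depends on further axioms. Under the continuum hypothesis, density less than $\kappa^*$ means separability. Under Martin's axiom, it means density less than $\mathfrak c$.

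Section 2 collects the definitions. We replace differentiability by a property in a single direction, which we call flatness. It is a nonuniform version of the regular differentiability studied by Lindenstrauss, Preiss and Tišer [12].

In Section 3, we find lines and paths along which a given Lipschitzian map is flat. The principal step is a selection lemma valid in every Banach space. A second argument, modelled on the variational methods of [12], treats spaces of any density with a Gâteaux differentiable norm. Section 4 derives the determination, integration and characterization theorems.

In Section 5, we construct a nonconstant Lipschitzian function whose Michel-Penot subdifferential is the same symmetric set at every point. The construction works in every space containing $\ell^1(\kappa^*)$. The idea of placing irregularities along $\ell^1$-directions has a precedent in the unavoidable $\sigma$-porous sets of Maleva [13]; see also [12]. Here one direction must serve a given point at infinitely many scales, and this is where $\kappa^*$ enters. Section 6 applies the results to the decision spaces of stochastic programming.

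## Section 2. The Michel-Penot Subdifferential and the Cardinal $\kappa^*$

Let $X$ be a real Banach space and $Y$ a nonempty connected open subset of $X$. The *density* of $X$ is the least cardinality of a dense subset. We give $\mathbb R^m$ the Euclidean norm and write $\lambda$ for Lebesgue measure. For a locally Lipschitzian $f:Y\to\mathbb R^m$, put
$$Q_f(x,h,k;t):=[f(x+tk+th)-f(x+tk)]/t .$$
When $m=1$, the Michel-Penot directional derivative and subdifferential are
$$f^\diamond(x;h):=\sup_{k\in X}\limsup_{t\downarrow0}Q_f(x,h,k;t),\qquad 
\partial^\diamond f(x):=\{u\in X^*:\langle u,h\rangle\le f^\diamond(x;h)\ \ \forall h\in X\}.$$

We call $f$ *flat at $x$ in the direction $h$* if $\lim_{t\downarrow0}Q_f(x,h,k;t)$ exists for every $k$ and does not depend on $k$. The limit is then the directional derivative $f'(x;h)$. A *path* is a map $\gamma(r)=\gamma(0)+\int_0^r\gamma'$, $0\le r\le1$, with $\gamma'$ Bochner integrable. We use the following facts.

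2.1. The set $\partial^\diamond f(x)$ is nonempty, convex and weak\*-compact, with support function $f^\diamond(x;\cdot)$. The operator $\partial^\diamond f$ is locally bounded, and $\partial^\diamond(-f)=-\partial^\diamond f$ [14].

2.2. By the Lipschitz property, it suffices to test flatness for $k$ in a dense set. If $f$ is real-valued and flat at $x$ in the direction $h$, then $\langle u,h\rangle=f'(x;h)$ for all $u\in\partial^\diamond f(x)$. Indeed, $Q_f(x,-h,k;t)=-Q_f(x,h,k-h;t)$, so $f^\diamond(x;\pm h)=\pm f'(x;h)$.

2.3. The map $f$ is Lipschitzian on a neighborhood of each compact subset of $Y$. For a path $\gamma$ in $Y$, the composition $f\circ\gamma$ is absolutely continuous, and $(f\circ\gamma)'=f'(\gamma;\gamma')$ almost everywhere.

A *dyadic interval of order $n$* is an interval $[i2^{-n},(i+1)2^{-n})\subset[0,1)$. Call a family of subsets of $[0,1)$ *uniformly null* if there is one summable sequence $(b_n)$ with the following property. Each member of the family lies in a set $\limsup_n A_n$, where $A_n$ is a union of dyadic intervals of order $n$ and $\lambda(A_n)\le b_n$ for all large $n$. Define
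$$\kappa^*:=\text{the least cardinality of a uniformly null family that covers }[0,1).$$
Covering numbers of this bounded type go back to Bartoszyński [2]; see the survey [9].

2.4. Each member of a uniformly null family is null. Conversely, a single null set forms a uniformly null family: for each $i$, cover it by dyadic intervals of total length at most $2^{-i}$, and sort all these intervals by order. A countable union of uniformly null families is uniformly null, as one sees by adding sufficiently small tails of their sequences $(b_n)$.

2.5. The singletons form a uniformly null family. Hence
$$\aleph_1\le\operatorname{cov}(\mathcal N)\le\kappa^*\le\mathfrak c,$$
where $\operatorname{cov}(\mathcal N)$ is the least number of null sets covering $[0,1)$ and $\mathfrak c=2^{\aleph_0}$. Martin's axiom implies $\operatorname{cov}(\mathcal N)=\mathfrak c$ [3].

**Lemma 2.6.** *The union of a uniformly null family of cardinality less than $\kappa^*$ has inner measure zero.*

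Proof: Suppose that the union contains a measurable set of positive measure. Translate all members, modulo 1, by all dyadic rationals. Each such translation permutes the dyadic intervals of every large order. The new family is therefore uniformly null, and its cardinality is still less than $\kappa^*$. By the Lebesgue density theorem, it covers almost all of $[0,1)$. Adding the remaining null set, by 2.4, contradicts the definition of $\kappa^*$. ■

## Section 3. Flat Lines and Flat Paths

The next lemma passes from a bound on small balls about every point to a bound on arbitrarily dilated balls about some points.

**Lemma 3.1 (Selection Lemma).** *For functions $w_n:X\to[0,\infty)$, $n\ge0$, put*
$$\bar w_n(x):=\sup_{\|y-x\|\le2^{-n}}w_n(y),\qquad U_n(x):=\sup_{y\in X}\frac{w_n(y)}{1+2^n\|y-x\|}.$$
*If $\sum_n\bar w_n(x)\le K<\infty$ for all $x$, then $\sum_nU_n(x)<\infty$ for a dense set of $x$.*

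Proof: We have $w_n\le K$, and the triangle inequality gives
$$U_n(x')\le U_n(x)(1+2^n\|x'-x\|).\tag{1}$$
Fix $x_0\in X$ and $\tau_0>0$, and suppose that $x_n$ and $\tau_n$ are defined. If $U_n(x_n)\le2\tau_n$, put $x_{n+1}=x_n$ and $g_n=0$. Otherwise choose $x_{n+1}$ with
$$g_n:=w_n(x_{n+1})\ge\tfrac12U_n(x_n)(1+2^n\|x_{n+1}-x_n\|).$$
Put $\tau_{n+1}=\frac34\tau_n+3g_n$. In both cases, using (1) in the second, we get
$$2^n\tau_n\|x_{n+1}-x_n\|\le g_n\le K,\qquad U_n(x_{n+1})\le3\tau_{n+1}.\tag{2}$$
For $n\ge l$ we have $2^n\tau_n\ge(3/2)^{n-l}2^l\tau_l$. Hence $x_n$ converges to a point $x$, and
$$2^l\tau_l\|x-x_l\|\le G_l:=\sum_{n\ge l}(2/3)^{n-l}g_n.\tag{3}$$
In particular $\|x-x_0\|\le3K/\tau_0$. Since $x_0$ and $\tau_0$ are arbitrary, it remains to show that $\sum_lU_l(x)<\infty$.

If $\|x-x_{l+1}\|\le2^{-l}$, then $g_l\le\bar w_l(x)$. Otherwise (3) gives $G_{l+1}\ge2\tau_{l+1}\ge6g_l$. Thus, coordinatewise,
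$$g\le\bar w(x)+Rg,\qquad\text{where }(Rg)_l:=G_{l+1}/6 .$$
The positive linear operator $R$ has norm at most $1/2$ on both $\ell^1$ and $\ell^\infty$. As $g$ is bounded, iteration gives $g\le\sum_{j\ge0}R^j\bar w(x)$. So $(g_l)$ is summable, and therefore so are $(G_l)$ and $(\tau_l)$. By (1)–(3),
$$U_l(x)\le3\tau_{l+1}(1+2^l\|x-x_{l+1}\|)\le3\tau_{l+1}+\tfrac32G_{l+1},$$
which is summable. ■

**Theorem 3.2 (Flat Lines).** *Let $X$ be any Banach space, let $f:X\to\mathbb R^m$ be Lipschitzian, and let $h\in X$. There is a dense set of points $x$ with the following property. For every $S\subset X$ of cardinality less than $\kappa^*$, all $r\in[0,1]$ outside a set of inner measure zero satisfy*
$$\lim_{t\downarrow0}Q_f(x+rh,h,k;t)=f'(x+rh;h)\qquad\text{for all }k\in S.$$

Proof: After rescaling the norm and $f$, assume that $\|h\|\le1$ and that $f$ has Lipschitz constant at most 1. Put $\phi_y(r)=f(y+rh)$ for $r\in[0,1]$. Let $s_n^y$ be the step function whose value on each dyadic interval of order $n$ is the mean of $\phi_y'$ there, and let $\Delta_n^y=s_{n+1}^y-s_n^y$. The functions $\Delta_n^y$ are orthogonal in $L^2$, and $|\Delta_n^y|$ is constant on each dyadic interval of order $n$. Moreover,
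$$\sum_n\|\Delta_n^y\|_2^2\le1,\qquad|s_n^y-s_n^z|\le2^{n+1}\|y-z\|,\qquad|\Delta_n^y-\Delta_n^z|\le2^{n+3}\|y-z\|.\tag{4}$$

For $n,j\ge0$ let $E_{n,j}(y)=\{r:|\Delta_n^y(r)|>2^{-j}\}$. If $\|y-z\|\le2^{-n-j-4}$, then $|\Delta_n^z|>2^{-j-1}$ on this set, so $\lambda(E_{n,j}(y))\le4^{j+1}\|\Delta_n^z\|_2^2$. Consequently the functions
$$w_l(y):=\sum_{n+j+4=l}8^{-j}\lambda(E_{n,j}(y))$$
satisfy the hypothesis of Lemma 3.1 with $K=8$. Fix any $x$ with $\sum_lU_l(x)<\infty$. For every $k\in X$,
$$\lambda\big(E_{n,j}(x+2^{-n}k)\big)\le8^j(1+2^{j+4}\|k\|)\,U_{n+j+4}(x).\tag{5}$$

Let $A_n(k,j)$ be the union of the dyadic intervals of order $n$ at distance at most $2^{j-n}$ from $E_{n,j}(x+2^{-n}k)$. Its measure is at most $2^{j+1}+3$ times the left side of (5). Put $N(k,j)=\limsup_nA_n(k,j)$. For fixed $j$ and a fixed bound on $\|k\|$, these sets form a uniformly null family. By 2.4, all the sets $N(k,j)$ together form such a family. By Lemma 2.6, the union of the sets $N(qk,j)$ with $k\in S$, $q\in\mathbb Q$ and $j\ge0$ has inner measure zero.

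Take $r\in(0,1)$ outside this union such that $a=\phi_x'(r)$ exists. Fix $k\in S$ and integers $j>J\ge1$. For small $t>0$, choose $n$ with $2^{-n}\le t<2^{1-n}$. Then choose $q\in2^{-J}\mathbb Z\cap[1,2]$ with $|t-q2^{-n}|\le2^{-n-J}$, and put $y=x+q2^{-n}k$.

For $n-J\le l<n+J$, we have $t\le2^{j-l}$ and $y=x+2^{-l}q'k$, where $q'=2^{l-n}q$ lies in a finite set of rationals depending only on $J$. If $t$ is small enough, then $r\notin A_l(q'k,j)$ for all these $l$, so $[r,r+t]$ misses $E_{l,j}(y)$. Summing over $l$ and using (4), we obtain
$$|s_{n+J}^y-s_{n-J}^x|\le2J2^{-j}+2^{2-J}\|k\|\qquad\text{on }[r,r+t].$$
Since $\phi_x$ is differentiable at $r$, we also have $\sup_{[r,r+t]}|s_{n-J}^x-a|\to0$ as $t\downarrow0$.

The function $s^y_{n+J}$ is the derivative of a piecewise affine interpolant lying within $2^{-n-J}$ of $\phi_y$. Its mean over $[r,r+t]$ therefore differs from $[\phi_y(r+t)-\phi_y(r)]/t$ by at most $2^{1-J}$. This quotient differs from $Q_f(x+rh,h,k;t)$ by at most $2^{1-J}\|k\|$. Hence
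$$\limsup_{t\downarrow0}|Q_f(x+rh,h,k;t)-a|\le2J2^{-j}+2^{-J}(2+6\|k\|).$$
Let $j\to\infty$ and then $J\to\infty$. ■

If the norm is smooth, bending the line removes the restriction on the number of vectors $k$. We use the following case of the Borwein-Preiss principle [8, Theorem 2.5.2]. Let $\Phi$ be continuous and bounded below on a complete metric space $(M,\rho)$, let $z\in M$, and let $\delta_i=2^{-i-2}$ for $i\ge0$. Then there are points $v_i\to v$ such that $\Phi(v)\le\Phi(z)$ and $v$ minimizes $\Phi+\sum_i\delta_i\rho(\cdot,v_i)^2$.

**Theorem 3.3 (Flat Paths).** *Suppose that the norm of $X$ is Gâteaux differentiable away from the origin. Let $f:X\to\mathbb R^m$ be Lipschitzian, $x,h\in X$ and $\delta>0$. There is a path $\gamma$ with $\gamma(0)=x$ and $\int_0^1\|\gamma'-h\|<\delta$ such that $f$ is flat at $\gamma(r)$ in the direction $\gamma'(r)$ for almost every $r$.*

Proof: Assume that $f$ has Lipschitz constant at most 1. For $v\in L^2([0,1];X)$, put $\gamma_v(r)=x+\int_0^rv$ and $Dv=(f\circ\gamma_v)'$. Then $|Dv(r)|\le\|v(r)\|$ almost everywhere. The metric given by
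$$\rho(v,\tilde v)^2=\|v-\tilde v\|_2^2+\|Dv-D\tilde v\|_2^2$$
is complete, because convergence of $v$ in $L^2$ implies uniform convergence of $f\circ\gamma_v$, so that $D$ has a closed graph. For $K>2$ let
$$\Phi(v)=K\|v-h\|_2^2-\|Dv\|_2^2\ \ge\ (K-2)\|v-h\|_2^2-2\|h\|^2.$$
Apply the principle with $z$ the constant function $h$, and put $\gamma=\gamma_v$ for the resulting $v$. Since $\Phi(v)\le0$, we have $\|v-h\|_2<\delta$ if $K$ is large.

Put $\zeta=Dv+2\sum_i\delta_iDv_i\in L^2$ and
$$\Theta(r,\xi)=K\|v(r)+\xi-h\|^2+\sum_i\delta_i\|v(r)+\xi-v_i(r)\|^2 .$$
For any $\tilde v$, write $e=D\tilde v-Dv$. Expanding the Euclidean squares, we find that the minimality of $v$ reads
$$\tfrac12\int_0^1|e|^2+\int_0^1\langle e,\zeta\rangle\le\int_0^1[\Theta(r,\tilde v(r)-v(r))-\Theta(r,0)]\,dr.\tag{6}$$

The function $V=(v-h,v-v_0,v-v_1,\dots)$ is square integrable with values in the $\ell^2$-sum of copies of $X$ with weights $K,\delta_0,\delta_1,\dots$. Let $r\in(0,1)$ be an $L^2$-Lebesgue point of $V$ and of $\zeta$ at which $f\circ\gamma$ is differentiable. Almost every $r$ qualifies. Then $\gamma'(r)=v(r)$, and $r$ is a Lebesgue point of $\Theta(\cdot,\xi)=\|V(\cdot)+(\xi,\xi,\dots)\|^2$ for every $\xi$. Also, $\Theta(r,\cdot)$ is Gâteaux differentiable, by dominated convergence.

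Fix $k\in X$ and an integer $N\ge1$. For small $t>0$, obtain $\tilde v$ from $v$ by adding $k/N$ on $[r-Nt,r]$ and subtracting $k/N$ on $[r+t,r+(N+1)t]$. Then $\gamma_{\tilde v}=\gamma+tk$ on $[r,r+t]$, and $\gamma_{\tilde v}=\gamma$ outside $I=[r-Nt,r+(N+1)t]$. So $e$ vanishes off $I$, has integral zero, and satisfies $|e|\le2\|v\|+\|k\|$. By the Cauchy-Schwarz inequality,
$$\int_0^1\langle e,\zeta\rangle=\int_I\langle e,\zeta-\zeta(r)\rangle=o(t).$$
Now (6) gives
$$\limsup_{t\downarrow0}\frac1{2t}\int_r^{r+t}|e|^2\le N[\Theta(r,k/N)+\Theta(r,-k/N)-2\Theta(r,0)].$$
The left side does not depend on $N$, and the right side tends to 0 as $N\to\infty$. Hence $t^{-1}\int_r^{r+t}e\to0$. This mean equals $Q_f(\gamma(r),\gamma'(r),k;t)-(f\circ\gamma)'(r)+o(1)$, which proves flatness. ■

## Section 4. Determination and Characterization

Throughout this section we assume one of the following:

- (A) the density of $X$ is less than $\kappa^*$;
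- (B) $X$ has an equivalent norm that is Gâteaux differentiable away from the origin.

Every separable space satisfies (A), by 2.5.

**Lemma 4.1.** *Let $f_1,\dots,f_m$ be locally Lipschitzian functions on $Y$, let $[x,y]\subset Y$, and let $\delta>0$. There is a path $\gamma$ in $Y$ with*
$$\|\gamma(0)-x\|+\int_0^1\|\gamma'-(y-x)\|<\delta$$
*such that, for all $r$ outside a set of inner measure zero,*
$$\langle u,\gamma'(r)\rangle=(f_i\circ\gamma)'(r)\qquad\text{for all }i\text{ and all }u\in\partial^\diamond f_i(\gamma(r)).$$

Proof: By 2.3 and McShane's extension theorem, $(f_1,\dots,f_m)$ agrees near $[x,y]$ with a Lipschitzian map on $X$. Decrease $\delta$ so that any path satisfying the first inequality stays in this neighborhood. Put $h=y-x$. Under (A), apply Theorem 3.2 with $S$ a dense set of cardinality less than $\kappa^*$. Under (B), apply Theorem 3.3. Then use 2.2 and 2.3. ■

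**Theorem 4.2 (Unique Determination Theorem).** *Assume (A) or (B). Let $f$ and $g$ be locally Lipschitzian functions on $Y$, and let $\epsilon\ge0$. Suppose that for each $z\in Y$ there are $u\in\partial^\diamond f(z)$ and $u'\in\partial^\diamond g(z)$ with $\|u-u'\|\le\epsilon$. Then*
$$|(f-g)(y)-(f-g)(x)|\le\epsilon\|y-x\|\qquad\text{whenever }[x,y]\subset Y.$$
*In particular, if $\partial^\diamond f(z)\cap\partial^\diamond g(z)\ne\emptyset$ for every $z\in Y$, then $f-g$ is constant.*

Proof: Apply Lemma 4.1 to the pair $f,g$. The inequality $|((f-g)\circ\gamma)'|\le\epsilon\|\gamma'\|$ holds outside a set of inner measure zero. Both sides are measurable, so it holds almost everywhere. Integrate and let $\delta\downarrow0$. The last assertion follows because any two points of $Y$ are joined by a polygon in $Y$. ■

Call a set-valued operator $F$ from $Y$ to $X^*$ *admissible* if it is locally bounded and its values are nonempty, convex and weak\*-compact. Write $\sigma_F(x;h)=\max\{\langle u,h\rangle:u\in F(x)\}$, and define
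$$I_F(x,y):=\inf_\gamma\ \underline{\int_0^1}\sigma_F(\gamma(r);\gamma'(r))\,dr\ \in[-\infty,\infty).$$
Here $\gamma$ ranges over the paths in $Y$ from $x$ to $y$. The lower integral is the supremum of the integrals of integrable minorants, so no measurability of $F$ is needed. Concatenation of paths gives $I_F(x,z)\le I_F(x,y)+I_F(y,z)$. On a ball in $Y$ where $F$ is bounded by $C$, segments give
$$I_F(x,y)\le C\|y-x\|.\tag{7}$$

**Theorem 4.3 (Integration Formula).** *Assume (A) or (B). If $f$ is a locally Lipschitzian function on $Y$ and $F=\partial^\diamond f$, then*
$$f(y)-f(x)=I_F(x,y)\qquad\text{for all }x,y\in Y.$$

Proof: Along any path, $\sigma_F(\gamma;\gamma')\ge(f\circ\gamma)'$ almost everywhere, by 2.1 and 2.3. Hence $I_F(x,y)\ge f(y)-f(x)$.

For the converse, the triangle inequality allows us to assume that $[x,y]\subset Y$. Take $\gamma$ from Lemma 4.1. An integrable minorant of $\sigma_F(\gamma;\gamma')$ is at most $(f\circ\gamma)'$ outside a set of inner measure zero, and hence almost everywhere. Thus
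$$I_F(x,y)\le I_F(x,\gamma(0))+f(\gamma(1))-f(\gamma(0))+I_F(\gamma(1),y).$$
Let $\delta\downarrow0$ and use (7). ■

Call $F$ *cyclical* if $I_F(x,y)+I_F(y,x)=0$ for all $x,y\in Y$.

**Theorem 4.4 (Characterization Theorem).** *Assume (A) or (B). An operator $F$ is the Michel-Penot subdifferential of a locally Lipschitzian function on $Y$ if and only if it is admissible and cyclical, and*
$$\sigma_F(x;h)=\sup_{k\in X}\limsup_{t\downarrow0}I_F(x+tk,x+tk+th)/t\qquad\text{for all }x\in Y,\ h\in X.\tag{8}$$

Proof: Necessity follows from 2.1 and Theorem 4.3. Conversely, if $F$ is cyclical, then $I_F$ is finite. Fix $x_0\in Y$ and put $f=I_F(x_0,\cdot)$. The triangle inequality gives
$$-I_F(y,x)\le f(y)-f(x)\le I_F(x,y),$$
and the two bounds are equal. By (7), $f$ is locally Lipschitzian. By (8), the sets $F(x)$ and $\partial^\diamond f(x)$ have the same support function, so they coincide. ■

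These conditions are modelled on those of [4, Theorem 4.5]. With the integral $I_F$, the requirement there that $F$ be single-valued almost everywhere is no longer needed.

## Section 5. The Density Threshold

We first turn a uniformly null cover into a family of guessing rules. Write $[c]=\{0,\dots,c-1\}$. A *predictor* on a finite or infinite product of such sets is a rule that proposes a value for each entry of a sequence, given the preceding entries. It *guesses* an entry if the proposal is correct. The terminology is adapted from Blass [5].

**Lemma 5.1.** *Let $Z$ be a nonempty finite set and $a\ge4$ an integer. There are $T\ge1$ and a map $\chi:\prod_{j=1}^T[a_j]\to Z$, where $a_j=2^{T-j}a$, with the following property. For each $S\subset Z$ with $|S|\le a^{-3}|Z|$, some predictor guesses at least one entry of every sequence in $\chi^{-1}(S)$.*

Proof: Choose $T$ with $(2^Ta)^3>2^{|Z|}$. Choose the values of $\chi$ independently and uniformly at random. Fix $S$. Call a sequence of length $T$ *bad* if $\chi$ maps it into $S$. Recursively, call a shorter sequence bad if at least two of its one-step extensions are bad.

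Let $q_j$ be the probability that a given sequence of length $j$ is bad. Then $q_T\le a_T^{-3}$. If $q_j\le a_j^{-3}$, independence gives
$$q_{j-1}\le\tfrac12a_j^2q_j^2\le\tfrac12a_j^{-4}\le(2a_j)^{-3}.$$
So $q_0\le(2^Ta)^{-3}<2^{-|Z|}$. Hence there is a map $\chi$ for which the empty sequence is bad for none of the sets $S$.

Given $S$, at each sequence that is not bad, propose its unique bad extension if there is one. Make arbitrary proposals elsewhere. The initial segments of a sequence in $\chi^{-1}(S)$ pass at some step from not bad to bad, and that entry is guessed. ■

**Lemma 5.2.** *There are integers $c_n\ge4$ with $\sum_{n\ge0}1/c_n<\infty$, and a family $\Pi$ of at most $\kappa^*$ predictors on $\prod_n[c_n]$, such that for every sequence in this product some $\pi\in\Pi$ guesses infinitely many of its entries.*

Proof: The first step is a variant of Bartoszyński's block decomposition of null sets [2]. Binary expansion turns a uniformly null cover of $[0,1)$ into a cover of $\{0,1\}^{\mathbb N}$, once the countably many missing sequences are added. We obtain a summable sequence $(b_n)$ and a cover by at most $\kappa^*$ sets $N=\limsup A_n$. Here $A_n$ depends on the first $n$ digits, and $\Pr(A_n)\le b_n$ for all $n$ under fair coin tossing.

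Put $p_i=8^{-i-3}$. Choose integers $0=m_0<m_1<\cdots$ with
$$\sum_{n>m_{i+1}}b_n\le2^{-m_i}p_ip_{i+1}.$$
Write a binary sequence as $z=(z_0,z_1,\dots)$, where $z_i$ is the block of digits in positions $m_i+1,\dots,m_{i+1}$. Let $Z_i$ be the set of possible values of $z_i$.

Fix a member $N$ of the cover, and let $B_i$ be the union of its sets $A_n$ with $m_{i+1}<n\le m_{i+2}$. This event depends only on $z_0,\dots,z_{i+1}$, and $\Pr(B_i\mid z_0,\dots,z_{i-1})\le p_ip_{i+1}$. Let $S_i(z_0,\dots,z_{i-1})$ consist of those $z_i\in Z_i$ that satisfy one of the following:

- (a) $\Pr(B_i\mid z_0,\dots,z_i)>p_{i+1}$;
- (b) $i\ge1$, $\Pr(B_{i-1}\mid z_0,\dots,z_{i-1})\le p_i$, and $B_{i-1}$ occurs for $z_0,\dots,z_i$.

Each alternative holds for a proportion at most $p_i$ of $Z_i$, the first by Markov's inequality. Thus $|S_i|\le(2^{i+2})^{-3}|Z_i|$. If $z\in B_i$, then $z_i$ satisfies (a) or $z_{i+1}$ satisfies (b). So every $z\in N$ has $z_i\in S_i(z_0,\dots,z_{i-1})$ for infinitely many $i$.

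For each $i$, apply Lemma 5.1 to $Z_i$ and $a=2^{i+2}$, obtaining a map $\chi_i$ that does not depend on $N$. Concatenate the resulting lists $(a_j)$ to form $(c_n)$. Then $\sum_n1/c_n\le\sum_i2^{-i-1}$. A sequence $\xi\in\prod_n[c_n]$ splits into corresponding blocks $\xi^{(i)}$, and determines $z$ by $z_i=\chi_i(\xi^{(i)})$.

On the $i$th block, let $\pi_N$ compute $z_0,\dots,z_{i-1}$ and then follow the predictor of Lemma 5.1 for $S_i(z_0,\dots,z_{i-1})$. If $z\in N$, then $\pi_N$ guesses infinitely many entries of $\xi$. Since the sets $N$ cover, the predictors $\pi_N$ form the required family. ■

The geometric input is a version of the renorming of Avilés, Martínez-Cervantes and Rueda Zoca [1], who credit the use of injectivity to W. B. Johnson.

**Lemma 5.3.** *Suppose that $X$ contains an isomorphic copy of $\ell^1(\kappa)$, with $\kappa$ uncountable. Let $\Lambda$ be the ordinal formed by $\omega_1$ consecutive copies of $\kappa$. There are a continuous seminorm $p$, an increasing family of linear subspaces $(X_\alpha)_{\alpha<\Lambda}$ with union $X$, and vectors $e_\alpha\in X_{\alpha+1}$ such that*
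$$p(x+se_\alpha)=p(x)+|s|\qquad\text{for all }x\in X_\alpha,\ s\in\mathbb R.\tag{9}$$
*There is also a set $\mathcal U\subset X^*$ of cardinality at most $\kappa$, with pointwise supremum $p$, such that each $u\in\mathcal U$ satisfies $|u|\le\ell_up$ for some $\ell_u<1$. If $X$ has density $\kappa$, then $p$ can be taken to be an equivalent norm.*

Proof: Index the unit vectors $e_\alpha$ of the copy $E$ of $\ell^1(\kappa)$ by $\Lambda$. Give $\Omega=\{-1,1\}^\Lambda$ the fair product probability, and let $\varepsilon_\alpha$ be the coordinate functions. Since $\|\sum a_\alpha\varepsilon_\alpha\|_\infty=\sum|a_\alpha|$, the assignment $e_\alpha\mapsto\varepsilon_\alpha$ embeds $E$ isomorphically in $L^\infty(\Omega)$. As $L^\infty(\Omega)$ is injective, this embedding extends to a bounded operator $T:X\to L^\infty(\Omega)$.

Put $p(x)=\|Tx\|_\infty$. Let $X_\alpha$ consist of those $x$ for which $Tx$ has a representative depending only on the coordinates below $\alpha$. Each element of $L^\infty(\Omega)$ has a representative depending on countably many coordinates, and countable subsets of $\Lambda$ are bounded. So the subspaces $X_\alpha$ cover $X$. For $x\in X_\alpha$, the functions $Tx$ and $\varepsilon_\alpha$ are independent, which gives (9). The space $L^1(\Omega)$ has density $\kappa$. Take for $\mathcal U$ the image under $T^*$ of a dense subset, of cardinality $\kappa$, of its open unit ball.

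If $X$ has density $\kappa$, use instead $p(x)=\|Tx\|_\infty+\operatorname{dist}(x,E)$. This is an equivalent norm because $T$ is bounded on $X$ and bounded below on $E$. It still satisfies (9). Choose a $p$-norming functional for each point of a dense set of cardinality $\kappa$, and let $\mathcal U$ consist of their multiples by rationals in $(0,1)$. ■

**Theorem 5.4 (Constant Subdifferential).** *Suppose that $X$ contains an isomorphic copy of $\ell^1(\kappa)$, where $\kappa\ge\kappa^*$. There are a nonzero continuous seminorm $p$ and a Lipschitzian function $f$ on $X$ such that*
$$f^\diamond(x;h)=p(h)\qquad\text{for all }x,h\in X.$$
*Consequently $f$ is not constant and $\partial^\diamond f=\partial^\diamond(-f)$. If $X$ has density $\kappa$, then $p$ can be taken to be an equivalent norm, so that $\partial^\diamond f(x)$ is its whole dual unit ball at every $x$.*

Proof: Use the objects of Lemmas 5.2 and 5.3. In this proof, Lipschitz constants of functions on subsets of $X$ refer to $p$. Put
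$$t_0=1,\qquad t_{n+1}=t_n/c_n,\qquad L_n=\prod_{i\ge n}\frac{c_i-1}{c_i+1},\qquad M=8/L_0 .$$
The numbers $L_n$ are positive and increase to 1.

*Staircases.* Each real $r$ has digits $\xi_n(r)=\lfloor r/t_{n+1}\rfloor\bmod c_n$. For $\pi\in\Pi$, let $H_{\pi,n}$ be the set of $r$ whose $n$th digit is guessed by $\pi$. This set meets each interval $[jt_n,(j+1)t_n)$, $j\in\mathbb Z$, in one interval of length $t_{n+1}$, which we call a *step*. Let $\theta_{\pi,n}$ be the continuous piecewise affine function that vanishes at 0, has slope 0 on $H_{\pi,n}$, and has slope $c_n/(c_n-1)$ elsewhere. It fixes each point $jt_n$, and
$$|\theta_{\pi,n}(r)-r|\le t_{n+1}\qquad\text{for all }r.\tag{10}$$

*Ladders.* A *ladder* on a nonempty set $D\subset X$ is a sequence of functions $f_n:D\to\mathbb R$ such that $f_n$ is $L_n$-Lipschitzian and $|f_{n+1}-f_n|\le t_{n+1}$. Then $|f_n-f_m|\le2t_{m+1}$ for $n\ge m$.

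A ladder extends to any larger subset of $X$. To see this, extend $f_0$ by McShane's formula. Once $f_n$ has been extended, extend $f_{n+1}$ by the same formula and truncate the result between $f_n-t_{n+1}$ and $f_n+t_{n+1}$. The truncation preserves both the values on $D$ and the Lipschitz constant $L_{n+1}$.

*The construction.* Assign to each $\alpha<\Lambda$ a triple $(u,\pi,q)\in\mathcal U\times\Pi\times\mathbb Q$, so that every triple occurs in each of the $\omega_1$ copies of $\kappa$. This is possible because $\kappa\ge\kappa^*$. Every triple then occurs at arbitrarily large $\alpha<\Lambda$.

We define compatible ladders on the spaces $X_\alpha$ by transfinite recursion. Start with the zero ladder on $X_0$. At a limit ordinal $\alpha$, the union of the earlier ladders is a ladder, and we extend it to $X_\alpha$.

Suppose that the ladder is defined on $X_\alpha$, and let $(u,\pi,q)$ be the triple assigned to $\alpha$. For each $m$ with $L_m\ge\ell_u$, define on $X_\alpha$
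$$v_m:=u+\theta_{\pi,m}(f_m-u+qt_{m+1})-qt_{m+1}.\tag{11}$$
By (10), $|v_m-f_m|\le t_{m+1}$. For $x,x'\in X_\alpha$ there is $\beta\in[0,c_m/(c_m-1)]$ such that
$$v_m(x)-v_m(x')=(1-\beta)\langle u,x-x'\rangle+\beta[f_m(x)-f_m(x')].$$
Since $|1-\beta|+\beta\le(c_m+1)/(c_m-1)$, the function $v_m$ is $L_{m+1}$-Lipschitzian.

For these $m$, extend the functions $f_n$ to the layer $X_\alpha+Mt_{m+1}e_\alpha$ by
$$f_n(x+Mt_{m+1}e_\alpha):=\begin{cases}f_n(x),&n\le m,\\ v_m(x),&n>m,\end{cases}\qquad x\in X_\alpha.\tag{12}$$
By (9), the layers are disjoint from each other and from $X_\alpha$. On each layer, (12) defines a ladder, and the value in (12) differs from $f_n(x)$ by at most $3t_{m+1}$.

It remains to compare points in different layers, counting $X_\alpha$ as a layer. Write them as $x+se_\alpha$ and $x'+s'e_\alpha$, with $x,x'\in X_\alpha$, $s=Mt_{m+1}$ and $0\le s'\le s/4$. Then $L_n(s-s')\ge6t_{m+1}$, so by (9),
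$$|f_n(x+se_\alpha)-f_n(x'+s'e_\alpha)|\le L_np(x-x')+6t_{m+1}\le L_n\,p\big(x-x'+(s-s')e_\alpha\big).$$
Thus we have a ladder on the union of the layers. Extend it to $X_{\alpha+1}$.

The recursion yields a ladder on $X$. Its limit $f=\lim_nf_n$ is 1-Lipschitzian, so $f^\diamond(x;h)\le p(h)$. Also $|f-f_m|\le2t_{m+1}$.

*The subdifferential.* Fix $x,h\in X$ and $u\in\mathcal U$. By Lemma 5.2, there is $\pi\in\Pi$ such that $(f-u)(x)\in H_{\pi,m}$ for infinitely many $m$. For these $m$, let $z_m$ be the midpoint of the step containing $(f-u)(x)$. The numbers $[z_m-(f_m-u)(x)]/t_{m+1}$ lie in $[-5/2,5/2]$. Hence there is $q\in\mathbb Q$ such that, for infinitely many $m$,
$$|(f_m-u)(x)+qt_{m+1}-z_m|\le t_{m+1}/4.\tag{13}$$

Choose $\alpha$ with triple $(u,\pi,q)$ and with $x,h\in X_\alpha$. Choose $\eta>0$ with $8\eta p(h)<1$, and put $k=(M/\eta)e_\alpha$. Let $m$ satisfy (13) and $L_m\ge\ell_u$, and put $t=\eta t_{m+1}$.

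The function $f_m-u$ changes by less than $t_{m+1}/4$ between $x$ and $x+th$. By (13), the argument of $\theta_{\pi,m}$ in (11) therefore lies in the same step at both points. Since $tk=Mt_{m+1}e_\alpha$, formula (12) gives
$$f(x+tk+th)-f(x+tk)=v_m(x+th)-v_m(x)=t\langle u,h\rangle .$$
This holds for one fixed $k$ and arbitrarily small $t>0$, so $f^\diamond(x;h)\ge\langle u,h\rangle$. Taking the supremum over $u\in\mathcal U$ gives $f^\diamond(x;h)=p(h)$.

Finally, $p\ne0$ by (9), so $f$ is not constant. The set $\partial^\diamond f(x)$ is symmetric, so $\partial^\diamond(-f)=\partial^\diamond f$ by 2.1. ■

For this function and $F=\partial^\diamond f$, we have $I_F(x,y)=p(y-x)$. Thus the conclusions of Theorems 4.2, 4.3 and 4.4 all fail in $X$. We can now state the main result.

**Theorem 5.5 (Threshold Theorem).** *For an infinite cardinal $\kappa$, the following are equivalent:*

- *(i) $\kappa<\kappa^*$;*
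- *(ii) the conclusions of Theorems 4.2, 4.3 and 4.4 hold in every Banach space of density at most $\kappa$;*
- *(iii) in every Banach space of density at most $\kappa$, two Lipschitzian functions with the same Michel-Penot subdifferential differ by a constant;*
- *(iv) two Lipschitzian functions on $\ell^1(\kappa)$ with the same Michel-Penot subdifferential differ by a constant.*

Proof: Section 4 shows that (i) implies (ii). Clearly (ii) implies (iii). Since $\ell^1(\kappa)$ has density $\kappa$, (iii) implies (iv). If (i) fails, the functions $f$ and $-f$ of Theorem 5.4 contradict (iv). ■

**Corollary 5.6.** *Statement (iv) is false for $\kappa=\mathfrak c$. For $\kappa=\aleph_1$, it is false under the continuum hypothesis and true under Martin's axiom with $\mathfrak c>\aleph_1$. Hence, if ZFC is consistent, it does not decide the case $\kappa=\aleph_1$.*

Proof: Combine 2.5 and Theorem 5.5. ■

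**Remark 5.7.** Theorem 5.5 is exact as a statement about density, but it does not classify individual spaces. By Theorem 4.2 under (B), uniqueness holds in Hilbert spaces of every density.

## Section 6. Applications in Stochastic Programming

Let $(W,\mathcal A,P)$ be a probability space, $\mathcal A_1$ a sub-$\sigma$-field of $\mathcal A$, and $n_1,n_2\ge1$. As in [4, Section 6], the decisions of a two-stage program lie in the nonanticipative space
$$\mathcal X_p=L^p(W,\mathcal A_1,P;\mathbb R^{n_1})\times L^p(W,\mathcal A,P;\mathbb R^{n_2}),\qquad1\le p\le\infty .$$
This space need not be separable. The results above settle the determination problem on it without additional set-theoretic axioms.

**Proposition 6.1.** *If $1\le p<\infty$, the conclusions of Theorems 4.2, 4.3 and 4.4 hold in every closed subspace of $\mathcal X_p$. If $L^\infty(W,\mathcal A,P)$ is infinite dimensional, there is a nonconstant Lipschitzian function $f$ on $\mathcal X_\infty$ such that*
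$$0\in\partial^\diamond f(x)=\partial^\diamond(-f)(x)\qquad\text{for every }x\in\mathcal X_\infty.$$

Proof: For $p<\infty$, the space $\mathcal X_p$ is weakly compactly generated. Every such space has an equivalent Gâteaux differentiable norm [10], and (B) passes to closed subspaces.

If $L^\infty(W,\mathcal A,P)$ is infinite dimensional, there is a sequence of disjoint events of positive probability. So $\mathcal X_\infty$ contains a copy of $\ell^\infty$. The $\pm1$-valued indicators of an independent family of $\mathfrak c$ subsets of $\mathbb N$ span a copy of $\ell^1(\mathfrak c)$ in $\ell^\infty$. Now apply 2.5 and Theorem 5.4. ■

Thus, for a general Lipschitzian objective on essentially bounded decisions, the stationarity condition $0\in\partial^\diamond f(x)$ may hold at every point even though $f$ is not constant. For $p<\infty$, Theorem 4.2 with $g=0$ excludes this. We do not claim that the objective in Proposition 6.1 is an integral functional.
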